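# When BFGS with Exact or Strong Wolfe Line Searches Solves the Market Area Problem

Claude

*Autonomous unpublished manuscript*

Todd proposed quasi-Newton methods for the dual of the generalized market area problem. Their convergence theory needs a Lipschitz gradient, which this dual can lack even for Euclidean distances in the plane. We show that the unmodified BFGS method, with exact or strong Wolfe line searches, solves every Euclidean problem with bounded demand density in two or more dimensions, for fixed positive production levels or a strongly convex production cost. More generally, it suffices that the demand within $\epsilon$ of indifference between two plants be $O(\epsilon^{1/2})$. For every smaller exponent we give a four-plant problem satisfying all of Todd's assumptions, and a starting point and matrix, from which both BFGS and DFP converge to nonoptimal prices although every line search is exact.

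(PROGRAMMING–NONLINEAR ALGORITHMS; FACILITIES–LOCATION)

## 1. Introduction

Todd [14] showed that the generalized market area problem of Lowe and Hurter [8] has an unconstrained finite dimensional dual. He suggested solving it by a gradient or quasi-Newton method when it is differentiable. The purpose of this paper is to find out when the quasi-Newton suggestion is correct.

We keep the setting of [14]. The market $S\subseteq R^k$ is compact and Jordan measurable. The demand density $\Delta$ is bounded, nonnegative and continuous almost everywhere, with $\int_S\Delta=1$. The transportation costs $f_1,\dots,f_n$ from the $n$ plants are continuous on $S$. The vector of production levels lies in the unit simplex $Z$. Either it is fixed at some $\bar z>0$, or it is chosen at a cost $c(z)$. In the second case we assume throughout that $c$ is closed, strongly convex, and finite at some positive vector.

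For prices $u\in R^n$, let $S_i(u)$ be the set on which $f_i+u_i$ is minimal, and put
$$g_i(u)=\int_{S_i(u)}\Delta,\qquad \theta(u)=\int_S\min_i\{f_i+u_i\}\Delta .$$

**Assumption 1.** For $i\ne j$, every level set of $f_i-f_j$ has measure zero.

Under this assumption $\theta$ is concave with continuous gradient $g$ [14, Lemmas 2 and 3]. Only price differences matter, so we write $u=(v,0)$ with $v\in R^m$, $m=n-1$. The two dual problems are to minimize
$$F(v)=\bar z\cdot u-\theta(u)\qquad\text{or}\qquad F(v)=c^*(u)-\theta(u), \tag{D}$$
where $c^*(u)=\max_{z\in Z}\{u\cdot z-c(z)\}$. We shall need a quantitative form of Assumption 1.

**Assumption 2($\alpha$).** There is a constant $C$ such that, for all $i\neq j$, $r\in R$ and $\epsilon>0$, the set $\{x\in S: |f_i(x)-f_j(x)-r|\le\epsilon\}$ carries demand at most $C\epsilon^\alpha$.

Euclidean distances in the plane satisfy this with $\alpha=1/2$, and in general with no larger exponent. We prove that BFGS with exact or strong Wolfe searches converges when $\alpha=1/2$ (Theorem 2 and Corollary 1). For each $\alpha<1/2$ it can fail with exact searches and four plants (Theorem 3). Thus the classical market area problem lies exactly on the boundary. With exact searches and three plants the method never fails.

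The standard convergence theorem for BFGS is that of Powell [11], for twice continuously differentiable convex functions and ordinary Wolfe searches. Recent complexity bounds [2], [13] also assume a Lipschitz gradient. Guo and Lewis [4] allow nonsmoothness away from the closure of the iterates, and remark that it is unclear whether Powell's smoothness assumption can be weakened in general.

Failures of BFGS are known for nonconvex functions [1], [9] and for nondifferentiable convex functions [15], [16]. The DFP method can fail on a smooth convex function when the searches are inexact [7]. We know of no published failure of either method with exact searches on a continuously differentiable convex function with bounded level sets.

The fixed-production problem is now usually called semi-discrete optimal transport. Hartmann and Schuhmacher [5] treat its Euclidean case with a limited-memory quasi-Newton method. The convergence theorem of Kitagawa, Mérigot and Thibert [6] for Newton's method needs smooth costs and excludes that case.

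## 2. Preliminary Lemmas

Let $F:R^m\to R$ be convex and differentiable, with bounded level sets. Write $p_t=\nabla F(v_t)$. Given $v_0$ and a positive definite $B_0$, the BFGS method stops if $p_t=0$, and otherwise sets
$$s_t=-\lambda_tB_t^{-1}p_t,\qquad v_{t+1}=v_t+s_t,\qquad y_t=p_{t+1}-p_t,$$
$$B_{t+1}=B_t-\frac{B_ts_ts_t^TB_t}{s_t\cdot B_ts_t}+\frac{y_ty_t^T}{y_t\cdot s_t}.$$
The step size $\lambda_t>0$ either minimizes $F$ along the line (an *exact* search) or satisfies the *strong Wolfe* conditions
$$F(v_{t+1})\le F(v_t)+c_1\,p_t\cdot s_t,\qquad |p_{t+1}\cdot s_t|\le c_2|p_t\cdot s_t|,$$
where $0<c_1<c_2<1$ are fixed. For a symmetric matrix $M$ we write $M[\zeta]=\zeta\cdot M\zeta$.

**Definitions.** Let
$$\delta_t=-p_t\cdot s_t,\qquad d_t=s_t/\delta_t,\qquad e_t=d_{t+1}-d_t,\qquad \rho_t=y_t\cdot d_t,\qquad w_t=B_t[d_t],$$
$$A_t=B_t-w_tp_tp_t^T,\qquad K_t=B_t^{-1}-d_td_t^T/w_t,\qquad Y_t=y_ty_t^T/(\rho_t\delta_t).$$

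Then $p_t\cdot d_t=-1$, $B_td_t=-w_tp_t$ and $|\rho_t-1|\le c_2$. The matrices $A_t$ and $K_t$ are positive semidefinite, with $A_td_t=0$ and $K_tp_t=0$. The update reads $B_{t+1}=A_t+Y_t$.

We follow both the matrix and its inverse, as Powell [10] did for exact searches.

**Lemma 1.** *For every $t$,*
$$A_{t+1}=A_t+Y_t-w_{t+1}p_{t+1}p_{t+1}^T, \tag{1}$$
$$K_{t+1}=K_t+\rho_t\delta_td_td_t^T-e_te_t^T/w_{t+1}, \tag{2}$$
$$y_t\cdot e_t=-\rho_t-(\rho_t-1)\delta_tw_{t+1},\qquad p_{t+1}\cdot e_t=-\rho_t,\qquad A_t[e_t]\le w_{t+1}. \tag{3}$$

**Proof.** Equation (1) is immediate. For the rest, drop the index $t$ and use primes for $t+1$. Note that $p'\cdot d=\rho-1$. From $B's=y$ we get $y\cdot d'=-w'\,s\cdot p'=-(\rho-1)\delta w'$. Also $A[e]=A[d']\le B'[d']=w'$. These facts give (3).

Let $b=Ky$, $\mu=y\cdot b$ and $h=1/w'$. The inverse form of the update is
$$B'^{-1}=(I-dy^T/\rho)B^{-1}(I-yd^T/\rho)+(\delta/\rho)dd^T=K-\frac{db^T+bd^T}{\rho}+\Big(\frac{\mu}{\rho^2}+\frac{\delta}{\rho}\Big)dd^T .$$
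Apply this to $p'$, using $Kp'=b$ and $B'^{-1}p'=-hd'$. We find
$$h=\mu/\rho^2+\delta(\rho-1)^2/\rho,\qquad -he=b/\rho+\delta(\rho-1)d .$$
Substitute in $K'=B'^{-1}-h(d+e)(d+e)^T$. The terms $db^T+bd^T$ cancel, leaving
$$K'=K-hee^T+\big(\mu/\rho^2+\delta/\rho-h+2\delta(\rho-1)\big)dd^T .$$
The last coefficient equals $\rho\delta$. ∎

From now until Theorem 1, suppose that $|\nabla F(v')-\nabla F(v)|\le H|v'-v|^{1/2}$ on $R^m$. With $\kappa=1/(3H^2)$ we then have the standard inequality
$$F(v')-F(v)-\nabla F(v)\cdot(v'-v)\ge\kappa|\nabla F(v')-\nabla F(v)|^3. \tag{4}$$
Indeed, $G(\zeta)=F(\zeta)-\nabla F(v)\cdot\zeta$ is minimal at $v$, and a steepest descent step of length $|\nabla G(v')|^2/H^2$ from $v'$ lowers $G$ by at least $\kappa|\nabla G(v')|^3$.

Call a run *stalled* if it is infinite and $\lim F(v_t)>\min F$. **Lemmas 2–6 concern a fixed stalled run**; we shall conclude that none exists. Constants denoted by $C$ may depend on the run.

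In a stalled run the $v_t$ are bounded. The norms $|p_t|$ are bounded away from zero, by convexity, and bounded above by some $\beta$. Inequality (4) gives $y_t\cdot s_t\ge2\kappa|y_t|^3$, and shows for either kind of search that $F(v_t)-F(v_{t+1})\ge c_1\kappa|y_t|^3$. Hence
$$y_t\to0,\qquad \delta_t=y_t\cdot s_t/\rho_t\to0 .$$
Define the *gain* and the *effort* of step $t$ by
$$a_t=\operatorname{tr}Y_t,\qquad \omega_t=|e_t|+w_{t+1},$$
and put $\xi_t=e_t/|e_t|$ and $\eta_t=y_t/|y_t|$.

**Lemma 2.** *We have $\omega_t\to\infty$ and $a_t\le C\omega_t$. Along any sequence $t\to\infty$ on which $a_t/\omega_t$ is bounded away from zero,*
$$A_t[\xi_t]\to0,\qquad p_t\cdot\xi_t\to0,\qquad \liminf|\eta_t\cdot\xi_t|>0. \tag{5}$$

**Proof.** By (3), either $\delta_tw_{t+1}\ge\rho_t/2$ or $|y_t\cdot e_t|\ge\rho_t/2$. Along steps of the first kind, $w_{t+1}\to\infty$ and $a_t\le C|y_t|^2w_{t+1}=o(\omega_t)$.

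Along steps of the second kind, $|e_t|\to\infty$ and
$$a_t\le\frac1{2\kappa|y_t|}\le C\,|\eta_t\cdot\xi_t|\,|e_t| .$$
If $a_t/\omega_t$ is bounded away from zero, then eventually only the second kind occurs, and both $|\eta_t\cdot\xi_t|$ and $|e_t|/\omega_t$ are bounded away from zero. Now (3) gives $A_t[\xi_t]\le w_{t+1}/|e_t|^2\to0$ and $p_{t+1}\cdot\xi_t\to0$. Since $y_t\to0$, (5) follows. ∎

**Lemma 3.** *For all $N$, $\sum_{t<N}\omega_t\le C\big(1+\sum_{t<N}w_{t+1}\big)$.*

**Proof.** Let $E=\sum_{t<N}|e_t|$ and $V=\sum_{t<N}w_{t+1}$. Summation by parts gives
$$\sum_{t<N}\delta_t|d_t|^2=\sum_{t<N}d_t\cdot s_t=d_0\cdot(v_N-v_0)+\sum_{t<N}e_t\cdot(v_N-v_{t+1})\le C(1+E).$$
Taking traces in (2), we obtain $\sum_{t<N}|e_t|^2/w_{t+1}\le C(1+E)$. By the Cauchy–Schwarz inequality $E^2\le C(1+E)V$, so $E\le C(1+V)$. ∎

**Lemma 4.** *For $j\le N$,*
$$A_N[v_N-v_j]+\sum_{j<t\le N}w_t\big(p_t\cdot(v_t-v_j)\big)^2\le C\sum_{j\le t<N}a_t .$$

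**Proof.** Since $A_ts_t=0$, we have $A_t[v_{t+1}-v_j]=A_t[v_t-v_j]$. Evaluate (1) at $v_{t+1}-v_j$ and sum. ∎

We shall use Lemma 4 together with the following consequence of (4):
$$p_t\cdot(v_t-v_j)\ge\kappa|p_t-p_j|^3-o(1)\qquad\text{as } j\to\infty,\ \text{uniformly in } t\ge j. \tag{6}$$

## 3. Convergence and Euclidean Market Areas

We aim to contradict Lemma 3 by showing that $\sum w_{t+1}$ is negligible compared with the total effort. Lemma 2 bounds gains only by a constant multiple of effort, so we must use their directions as well as their sizes. By (5), a large gain adds curvature in a direction that is tangent to the level set and previously had almost none. We show that the last term of (1) cannot remove this curvature. Since there are only $m$ independent directions, large gains must be rare.

A *window* is a possibly empty interval of steps $J=[j,N)$. Its gain and effort are the sums of those of its steps, and we denote the effort by $\omega(J)$. A *family* is a sequence of windows with $j\to\infty$, together with *scales* $\Theta\to\infty$ such that $\omega(J)=O(\Theta)$. Limits refer to this sequence, whose index we suppress. A family is *concentrated* if deleting at most $2m$ steps from each window leaves gain $o(\Theta)$.

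**Lemma 5.** *Suppose that deleting a bounded number of steps from each window of a family leaves gain $o(\Theta)$. Then:*

(i) *the family is concentrated;*

(ii) $\sum_{t\in J}w_{t+1}|p_{t+1}-p_j|=o(\Theta)$;

(iii) *if $A_j=o(\Theta)$, then $\sum_{t\in J}w_{t+1}=o(\Theta)$.*

**Proof.** It suffices to prove the conclusions along some subsequence of any given subsequence. We may therefore assume that the deleted steps are $t_1<\dots<t_M$, with $M$ fixed, and that each $a_{t_l}/\Theta$ has a positive limit. Thus (5) holds at these steps.

Put $j_0=j$, $j_l=t_l+1$ for $l\ge1$, and $t_{M+1}=N$. For $0\le l\le M$, *stage $l$* consists of the iterates $j_l,\dots,t_{l+1}$. Let $V_l$ be the sum of the $w_t$ over stage $l$, omitting $w_j$. Put $B^0=A_j$, and $B^l=B_{j_l}$ for $l\ge1$. We may assume that $p_{j_l}\to p^l$, $\xi_{t_l}\to\xi^l$ and $\eta_{t_l}\to\eta^l$. Note that $p_{t_l}\to p^l$ too.

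The steps within a stage have total gain $o(\Theta)$. Fix $\epsilon>0$. By Lemma 4 and (6), the iterates of stage $l$ with $|p_t-p_{j_l}|\ge\epsilon$ contribute $o(\Theta)$ to $V_l$. Since $V_l=O(\Theta)$ and $\epsilon$ is arbitrary, the terms of $V_l$ satisfy
$$\sum w_t|p_t-p^l|=o(\Theta). \tag{7}$$
Hence (1) gives
$$A_{t_{l+1}}=B^l-V_l\,p^l(p^l)^T+o(\Theta). \tag{8}$$

Call stage $l$ *free* if there are bounded vectors $\zeta$ with $B^l[\zeta]=o(\Theta)$ and $\liminf|p^l\cdot\zeta|>0$. The left side of (8) is positive semidefinite, so a free stage has $V_l=o(\Theta)$.

We claim that, for $l<M$, *stage $l+1$ is free if $p^{l+1}\ne p^l$ or if stage $l$ is free.* Write $t=t_{l+1}$. First we find bounded vectors $\zeta$ with
$$A_t[\zeta]=o(\Theta),\qquad\liminf|p^{l+1}\cdot\zeta|>0 .$$
If $p^{l+1}\ne p^l$, take $\zeta=v_t-v_{j_l}$ and use Lemma 4 and (6). Otherwise take the vectors that make stage $l$ free and use (8). Now set
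$$\zeta'=\zeta-\frac{\eta_t\cdot\zeta}{\eta_t\cdot\xi_t}\,\xi_t .$$
Then $y_t\cdot\zeta'=0$. By (5), the $\zeta'$ are bounded, $B^{l+1}[\zeta']=A_t[\zeta']=o(\Theta)$, and $p^{l+1}\cdot(\zeta'-\zeta)\to0$. This proves the claim.

Let $l_0$ be the first free stage, or $M+1$ if there is none. By the claim, $p^l=p^0$ for $l<l_0$, and $V_l=o(\Theta)$ for $l\ge l_0$. With (7) this gives (ii). If $A_j=o(\Theta)$, then $\zeta=p^0$ shows that $l_0=0$, which gives (iii).

For (i), let $1\le l'<l\le M$, and suppose that either $l<l_0$ or $l'\ge l_0$. From (8),
$$A_{t_l}=A_{t_{l'}}+\sum_{l'\le i<l}\big(Y_{t_i}-V_i\,p^i(p^i)^T\big)+o(\Theta).$$
Evaluate this at $\xi_{t_l}$. The left side tends to zero. Each subtracted term is $o(\Theta)$, because either $p^i=p^l$ is orthogonal to $\xi^l$, or $V_i=o(\Theta)$. Hence $\eta^{l'}\cdot\xi^l=0$, whereas $\eta^l\cdot\xi^l\ne0$. So the $\eta^l$ with $l<l_0$ are linearly independent, and so are those with $l\ge l_0$. Thus $M\le2m$. ∎

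**Lemma 6.** *Every family is concentrated.*

**Proof.** Let $\Lambda_q(A)$ be the $q$th largest eigenvalue of $A$, with $\Lambda_0=\infty$. We prove the following by downward induction on $q$.

$(\mathrm H_q)$ *A family is concentrated if, for some constant $\gamma>0$, $\Lambda_q(A_t)\ge\gamma\Theta$ for all $t\in J$.*

The lemma is $(\mathrm H_0)$. Statement $(\mathrm H_m)$ is trivial because every $A_t$ is singular.

Let $q<m$ and assume $(\mathrm H_{q+1})$. Each window can be cut into a bounded number of pieces, each either a single step or of effort at most $\gamma\Theta/(\beta^2+1)$. By Lemma 5(i) and a change of scale, it suffices to treat families with
$$\omega(J)\le\Theta,\qquad \Lambda_q(A_t)\ge(\beta^2+1)\Theta\quad\text{for } t\in J. \tag{9}$$

*Case 1: the first step has $a_j\ge\gamma_1\Theta$ for a constant $\gamma_1>0$.* For $0\le V\le\Theta$, let
$$G(V)=A_j+Y_j-Vp_jp_j^T .$$
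Take $\zeta=\zeta_1+\tau\xi_j$, with $\zeta_1$ in the span of the leading $q$ eigenvectors of $A_j$. By (5) and (9),
$$G(V)[\zeta]\ge\Theta|\zeta_1|^2+\gamma_1\Theta(\eta_j\cdot\zeta)^2-o(\Theta)(|\zeta_1|^2+\tau^2).$$
Since $|\eta_j\cdot\xi_j|$ is bounded away from zero, the right side is eventually at least a positive constant times $\Theta(|\zeta_1|^2+\tau^2)$. Thus there is a constant $\gamma_2>0$ such that eventually $\Lambda_{q+1}(G(V))\ge2\gamma_2\Theta$ for all such $V$.

Let $T$ be the first index in $(j,N)$ with $\Lambda_{q+1}(A_T)<\gamma_2\Theta$, or $T=N$ if there is none. The windows $[j+1,T)$ are concentrated by $(\mathrm H_{q+1})$, so Lemma 5 applies to $[j,T)$. Its part (ii), with (1), gives
$$A_T\succeq G(V)-o(\Theta)I,\qquad\text{where } V=\sum_{j\le t<T}w_{t+1}\le\Theta .$$
Hence eventually $\Lambda_{q+1}(A_T)>\gamma_2\Theta$. So $T=N$, and the family is concentrated.

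*Case 2: $\max_{t\in J}a_t=o(\Theta)$.* We show that the whole gain is $o(\Theta)$. Fix $L\ge1$, and call a step *heavy* if $\omega_t\le La_t$. Form disjoint *blocks* from left to right. A block begins at the first unused heavy step $i$, its *leader*. It extends as far as possible in $J$, subject to having effort at most $La_i$ and containing no gain above $2a_i$. Steps outside the blocks are not heavy, so their total gain is at most $\Theta/L$.

Eventually $La_i\le\Theta$ for all leaders. Any choice of one block from each window is then a family of the kind in Case 1, with scales $La_i$. Consequently, eventually every block has gain at most $a_i$ once its $2m$ largest gains are deleted, and so at most $(4m+1)a_i$ in all.

A block ends for one of three reasons.

(a) The window ends. There is at most one such block, and its leader has gain $o(\Theta)$.

(b) The block and the next step together have effort above $La_i$. No step is counted more than twice in this way, so these leaders have total gain at most $2\Theta/L$.

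(c) Neither (a) nor (b) holds. Then the next step $t$ has $a_t>2a_i$ and $\omega_t\le La_i$, so it leads the next block.

In a succession of blocks of type (c), the leaders' gains more than double each time. Their sum is therefore less than the gain of the leader that follows them. So all leaders together have gain at most $4\Theta/L+o(\Theta)$, and $J$ has gain at most $(16m+5)\Theta/L+o(\Theta)$. Since $L$ is arbitrary, the gain is $o(\Theta)$.

*The general case.* Take any subsequence. If Case 2 does not apply, pass to a further subsequence with a step $i_1\in J$ for which $a_{i_1}/\Theta$ is bounded away from zero. Repeat with the windows $[j,i_1)$, obtaining $i_2<i_1$, and so on. By Case 1 the windows $[i_r,N)$ are concentrated, so $r\le2m$. When the process stops, Case 2 applies to $[j,i_r)$. Thus the family is concentrated. ∎

**Theorem 1 (Convergence of BFGS).** *Let $F:R^m\to R$ be convex, with bounded level sets and a gradient that is Hölder continuous with exponent $1/2$. From any $v_0$ and any positive definite $B_0$, the BFGS method with exact or strong Wolfe searches either stops at a minimizer or has $F(v_t)\to\min F$.*

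**Proof.** Suppose that the run is stalled. Since $\omega_t\to\infty$, for each $j$ we can choose $N$ such that
$$\Theta:=\omega([j,N))\ge j\Big(1+\operatorname{tr}A_j+\sum_{t<j}\omega_t\Big).$$
Lemmas 6 and 5(iii) give $\sum_{t<N}w_{t+1}=o(\Theta)$. This contradicts Lemma 3. ∎

**Theorem 2 (Convergence of market areas).** *Let Assumptions 1 and 2(1/2) hold. Apply BFGS to either problem* (D), *with exact or strong Wolfe searches, from any $v_0$ and any positive definite $B_0$. Then the method stops at optimal prices, or else $F(v_t)\to\min F$ and the demand that $u_t=(v_t,0)$ assigns differently from the optimal supply policy tends to zero.*

**Proof.** Suppose that a point changes from supplier $i$ to supplier $j$ when $u$ changes to $u'$. Then its value of $f_i-f_j$ lies between $u_j-u_i$ and $u'_j-u'_i$. So the demand that changes supplier is at most $C|u-u'|^{1/2}$, and $g$ is Hölder continuous with exponent $1/2$. So is $\nabla c^*$, which is Lipschitz by strong convexity and takes values in $Z$.

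Let $z=\bar z$ in the first problem, and let $z>0$ have finite cost in the second. Since $\theta(u)\le\min_iu_i+C$,
$$F(v)\ge z\cdot u-\min_iu_i-C\ge(\min_iz_i)(\max_iu_i-\min_iu_i)-C .$$
Thus the level sets are bounded and Theorem 1 applies. In particular, every limit point of the $u_t$ is dual optimal.

At a dual optimal $u$ we have $g(u)=\bar z$ or $g(u)=\nabla c^*(u)$, respectively. By [14, Lemma 1 and Corollary 1], the areas $S_i(u)$ form an optimal supply policy and there is no duality gap. Every optimal policy must then attain the minimum in [14, Lemma 1], and so agrees with these areas almost everywhere by Assumption 1. Hence all dual optimal prices give the same policy. The first paragraph of the proof now gives the last assertion. ∎

The optimal prices need not be unique, so the theorem covers Todd's barbell example.

**Corollary 1 (Euclidean distances).** *Let $k\ge2$ and $f_i(x)=|x-x^i|$, with distinct plant locations $x^i$. Then the conclusion of Theorem 2 holds for every market $S$ and every bounded demand density as in §1.*

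**Proof.** Let $k=2$ and place two of the plants at $(\pm h,0)$. In the elliptic coordinates
$$x=(h\cosh\mu\cos\phi,\ h\sinh\mu\sin\phi),$$
the difference of the two distances is $\pm2h\cos\phi$. On $S$, both $\mu$ and the area element are bounded. The angles with $|2h\cos\phi-r|\le\epsilon$ have measure $O(\epsilon^{1/2})$, uniformly in $r$. This gives Assumptions 1 and 2(1/2). For $k>2$, rotation about the line through the plants adds only a bounded factor. ∎

The same coordinates show why Powell's theorem does not apply. Put two plants inside a disc of uniform demand, and let $u_1-u_2=|x^1-x^2|-\epsilon$. The first plant then serves a thin hyperbolic region whose demand has exact order $\epsilon^{1/2}$, so $g$ is not Lipschitz.

With exact searches, DFP and the other members of the convex Broyden class generate the same points as BFGS (Dixon [3]), so these results hold for them too. Our proof gives no rate of convergence. It also leaves open the case of ordinary Wolfe searches, since Lemma 3 uses the upper bound on $\rho_t$.

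## 4. Failure with Exact Line Searches

**Theorem 3 (Failure with four plants).** *Let $0<\alpha<1/2$. There is a four-plant problem with fixed production $\bar z>0$, satisfying Assumptions 1 and 2($\alpha$), and there are $v_0$ and a positive definite $B_0$, such that BFGS with exact searches converges to nonoptimal prices. Each search has a unique solution. The same holds for every method of the convex Broyden class.*

**Proof.** By [3] it suffices to treat BFGS. We first construct points and gradients that obey its recursion. We then fit a separable convex function to them, and finally realize that function as a dual objective.

*Two kinds of step.* Write points as $(X,b)\in R^2\times R$, and let $\zeta^{\otimes2}=\zeta\zeta^T$. We keep the gradient and the matrix $A$ in the form
$$p=\nu(P,1),\qquad A=W(Q,1)^{\otimes2}+(T,0)^{\otimes2},$$
where $\nu,W>0$ and the plane vectors $D=Q-P$ and $T$ are linearly independent. Any such pair arises from the positive definite matrix $B=A+pp^T$.

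The step lies in the kernel of $A$. It is therefore $s=(\sigma,-Q\cdot\sigma)$, with $\sigma\perp T$ and $\delta=\nu D\cdot\sigma>0$. We may choose the length of $\sigma$ and a new gradient $p'\perp s$. The new matrix $A'$ is the only singular matrix of the form $A+Y-wp'p'^T$. Thus
$$A=wp'p'^T+\zeta\zeta^T\quad\text{implies}\quad A'=\zeta\zeta^T+yy^T/\delta. \tag{10}$$

In an *ordinary step*, choose $D'$ parallel to $T$, in either sense, with
$$W|D'|^2\ge4|T|^2. \tag{11}$$
Take $\chi\in[1/2,1)$ with $\chi(1-\chi)W|D'|^2=|T|^2$, and put
$$\nu'=\nu,\qquad P'=Q-\chi D',\qquad Q'=Q+(1-\chi)D' .$$
Then $A=(1-\chi)W(P',1)^{\otimes2}+\chi W(Q',1)^{\otimes2}$. By (10),
$$W'=\chi W,\qquad T'=\nu(D-\chi D')/\sqrt\delta. \tag{12}$$

In a *jump*, choose $\epsilon\in(0,\nu)$ and put
$$\nu'=\nu-\epsilon,\qquad P'=Q,\qquad Q'=Q-\nu D/\epsilon .$$
Then $y=-\epsilon(Q',1)$. By (10),
$$D'=-\nu D/\epsilon,\qquad W'=\epsilon^2/\delta,\qquad T'=T. \tag{13}$$
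In both kinds of step $p'\cdot s=0$.

*The cycles.* Let $q=1/\alpha-1>1$. Choose an odd $M\ge3$ with $\lambda=Mq/(M+3)>1$. For integers $h\ge h_0$, let
$$r_h=2^{-h},\qquad L_h=\exp(\lambda^h),\qquad\text{so that}\quad L_{h+1}^{M+3}=L_h^{Mq}.$$
Let $\Gamma$ be the counterclockwise rotation through a right angle, and put $E_h=\Gamma^h(1,0)$. We take $h_0$ large. Below, $o(1)$ denotes a quantity that tends to zero as $h_0\to\infty$, uniformly in $h\ge h_0$.

Cycle $h$ consists of ordinary steps $j=0,\dots,M-1$, followed by a jump $j=M$. A subscript $j$ denotes a value at the start of step $j$, and we write $r=r_h$, $L=L_h$. The cycle begins with
$$|D_0|=r,\qquad W_0=L^{M+3},\qquad |T_0|\le1. \tag{14}$$
For the first cycle take $\nu=1$, $P=0$, $D_0=rE_{h_0}$ and $T_0=E_{h_0-1}$, at any starting point.

In the ordinary steps, choose
$$|\sigma_j|=r^{j+1},\qquad |D_{j+1}|=rL^{-j-1}.$$
Choose the senses so that $D_j$ points nearly along $E_h$ for even $j$, and nearly along $E_{h-1}$ for odd $j$. In the jump, choose $\epsilon=2\nu L^{-M}$, and choose $|\sigma_M|$ so that $\delta=\epsilon^2L^{-Mq}$.

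We check that these choices can be made forever. By (12), an ordinary step exchanges the lines spanned by $D$ and $T$, turning one of them by $O(1/L)$. A jump changes neither line. Since $\sum_h1/L_h=o(1)$, the lines stay within $o(1)$ of the two coordinate axes. Also $\nu=1-o(1)$ throughout.

It follows that $\sigma_j$ makes an angle $o(1)$ with $D_j$, and that $\delta_j=(1+o(1))|D_j||\sigma_j|$. By (12),
$$|T_j|^2=(1+o(1))(rL)^{1-j}\qquad(1\le j\le M).$$
On the other hand, $W_j|D_{j+1}|^2\ge2^{-M}r^2L^{M+1-2j}$ for $j<M$. Since $L$ grows faster than any power of $1/r$, (11) holds at every ordinary step. By (13), the jump restores (14) for cycle $h+1$, with $D_0$ pointing nearly along $-E_{h-1}=E_{h+1}$. The length of the jump satisfies
$$|\sigma_M|=(4+o(1))\,r^{-1}L^{-M/\alpha}. \tag{15}$$

*Separating the variables.* Step $0$ of cycle $h$ changes each of $X$ and $P$ by $r_h(E_h+o(1))$. The other steps change them by $o(r_h)$. Hence $X$ and $P$ have limits $X^*$ and $P^*$.

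Let *cluster $h$* consist of the end points of the steps of cycle $h$, and count the starting point as cluster $h_0-1$. Summing a geometric series, we find that throughout cluster $h$
$$X-X^*=r_h(\Gamma^hU+o(1)),\qquad P-P^*=r_h(\Gamma^hU+o(1)),\qquad U=\tfrac15(1,-2). \tag{16}$$

Let $U_1=(1,-3)/\sqrt{10}$ and $U_2=(3,1)/\sqrt{10}$. Introduce the coordinates
$$v^l=U_l\cdot(X-X^*)\quad(l=1,2),\qquad v^3=b+P^*\cdot X .$$
The BFGS recursion is invariant under this affine change, with $B_0$ transformed accordingly. The gradient now has components
$$p^l=\nu\,U_l\cdot(P-P^*)\quad(l=1,2),\qquad p^3=\nu .$$
We claim that, along the iterates, each $p^l$ is a nondecreasing function of $v^l$ alone, Hölder continuous with exponent $\alpha$, and strictly increasing for $l=1,2$.

Consider $l=3$. Since $p'\cdot s=0$, a step changes $v^3$ by $-(P'-P^*)\cdot\sigma$. In cycle $h$, $\sigma$ points nearly along $\Gamma^h(1,0)$ or $\Gamma^h(0,-1)$. By (16), every step lowers $v^3$ by at least $r|\sigma|/6$.

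The component $p^3$ changes only in jumps. There it falls by at most $2L^{-M}$, while by (15) $v^3$ falls by at least $L^{-M/\alpha}/2$. Between any two iterates, the total fall of $p^3$ is at most twice its fall in the first intervening jump. This proves the claim for $l=3$.

Now let $l=1$ or $2$. By (16), in cluster $h$ both $v^l$ and $p^l$ equal $1+o(1)$ times the number $2^{-h}U_l\cdot\Gamma^hU$. Apart from the fixed factor $1/(5\sqrt{10})$, this number is $\pm2^{-h}$ or $\pm7\cdot2^{-h}$. Two such numbers with different $h$ differ by at least one eighth of the larger absolute value. So between iterates of different clusters, the difference quotient of $p^l$ with respect to $v^l$ is $1+o(1)$.

The iterates within a cluster are joined by steps $1,\dots,M$. An ordinary step $j$ changes $\nu(P-P^*)$ by $D_j+o(|D_j|)$, and $D_j$ and $\sigma_j$ point nearly along the same half-axis. The jump changes $\nu(P-P^*)$ by
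$$-\epsilon(Q'-P^*)=-|D_M|\big(\Gamma^{h+1}U+o(1)\big),$$
since $Q'$ is within $o(r_{h+1})$ of the values of $P$ in cluster $h+1$. Its displacement $\sigma_M$ points nearly along $-\Gamma^{h+1}(1,0)$.

Both $U$ and $(1,0)$ have positive inner products with $U_1$ and $U_2$, and $\Gamma$ permutes $\pm U_1,\pm U_2$. Therefore each step $j$ changes $v^l$ and $p^l$ in the same sense, by amounts comparable to $|\sigma_j|$ and $|D_j|$ respectively. Both amounts shrink by a factor $o(1)$ from one step to the next. Between two iterates of a cluster, the earliest intervening step thus dominates both differences. Finally $|D_j|\le|\sigma_j|^\alpha$, by our choices for $j<M$ and by (15) for $j=M$. The claim follows.

Extend each of the three functions by continuity to the limit point, linearly across the gaps, and with slope one beyond the ends. This gives nondecreasing $\alpha$-Hölder functions $\phi_l$ on an interval $[-\ell,\ell]$, with $\phi_1$ and $\phi_2$ strictly increasing. Take $\ell$ so large that the iterates and their limit lie in $(-\ell,\ell)^3$ and $\phi_l(-\ell)<0<\phi_l(\ell)$. Multiplying all gradients and $B_0$ by a positive constant, we may assume that $\sum_l(\phi_l(\ell)-\phi_l(-\ell))=1$.

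*The market.* Let $S\subseteq R$ consist of three disjoint intervals, or towns. Town $l$ is a translate of the image of $[-\ell,\ell]$ under $\tau\mapsto\tau+\phi_l(\tau)$. Let $\tau(x)$ be the inverse map, and put $\Delta=1-\tau'(x)$ wherever the derivative exists, and $\Delta=0$ elsewhere. Then $0\le\Delta\le1$, and $\Delta$ is piecewise constant, with breakpoints accumulating at only one point in each town. The part of town $l$ where $\tau(x)\ge\tau_0$ has demand $\phi_l(\ell)-\phi_l(\tau_0)$.

In town $l$, let $f_4=\ell$ and $f_l=\ell-\tau(x)$. Give the other two plants the costs $6\ell+\tau(x)$ and $6\ell+2\tau(x)$. In each town, every difference $f_i-f_j$ is a constant plus a nonzero multiple of $\tau(x)$. Hence Assumptions 1 and 2($\alpha$) hold.

Set $\bar z_l=\phi_l(\ell)$ for $l\le3$, and $\bar z_4=-\sum_l\phi_l(-\ell)$. Then $\bar z\in Z$ and $\bar z>0$. For $v\in[-\ell,\ell]^3$, only plants $l$ and $4$ supply town $l$, so
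$$\partial F/\partial v^l=\bar z_l-g_l=\phi_l(v^l).$$
Our gradients are therefore those of $F$. Each new point minimizes the convex function $F$ along its search line, because $p'\cdot s=0$. It is the only minimizer, because $\sigma\ne0$ and $\phi_1,\phi_2$ are strictly increasing. The iterates converge, while $p^3$ stays bounded away from zero. Their limit is not optimal. ∎

Four plants are needed; compare Powell's two-variable theorem [12]. With two plants, one exact search solves the problem. With three, let $F$ be any continuously differentiable convex function on $R^2$ with bounded level sets, and suppose that a run with exact searches is stalled.

If $(v_t,v_{t+1})\to(v,v')$ along a subsequence, then $F(v)=F(v')$ and $\nabla F(v')\cdot(v-v')=0$. So $\nabla F(v')$ is a subgradient at $v$, and hence $y_t\to0$. We also have
$$p_t\cdot d_t=p_t\cdot d_{t+1}=p_{t+1}\cdot d_{t+1}=-1,\qquad p_{t+1}\cdot d_t=0 .$$
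Cramer's rule gives $|d_{t+1}|=|d_t||y_t|/|p_{t+1}|$. Thus $d_t\to0$, which contradicts $p_t\cdot d_t=-1$. With exact searches, Assumption 1 alone therefore suffices for three plants.
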